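\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\amp}{\mathbin{\&}}
\renewcommand{\models}{\vDash}
\newcommand{\infers}{\vdash}

\title{A Short Proof of Finite Strong Completeness\\
       for Multi-dimensional Sentences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-dimensional sentence restricts the truth values that several formulas
of a real-valued logic may take together. Fagin, Riegel, and Gray proved that
one axiom and six rules derive exactly the consequences of any finite set of
such sentences, in every truth-functional propositional logic with values in
$[0,1]$. We give a short proof of their theorem, for the same rules and with no
further assumptions. Logical consequence gives a single inclusion between sets
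of tuples, and this inclusion is the side condition of one of the rules. The
proof therefore needs neither their notion of a minimized sentence nor their
lemmas on preserving minimization and logical equivalence. Their theorem for
weighted formulas is a special case.
\end{abstract}

\noindent
In a real-valued logic, a formula may have any truth value between 0 and 1, and
what is known about such values is often a relation among them. We may know,
say, that $A$ is at least as true as $B \amp C$, without knowing the value of
either. Fagin, Riegel, and Gray \cite{FRG}, motivated by neuro-symbolic AI,
introduced \emph{multi-dimensional sentences} (MD-sentences) to express
knowledge of this kind. Their main theorem says that a certain axiom system is
sound and \emph{finitely strongly complete}: an MD-sentence $\gamma$ can be
proved from a finite set $\Gamma$ of MD-sentences exactly when it holds in all
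models of $\Gamma$.

Their proof converts $\Gamma$, in stages, into a single sentence. Three lemmas
serve to maintain two semantic invariants along the way. The first invariant is
that the sentences at hand are logically equivalent to $\Gamma$. The second is
that they are \emph{minimized}, meaning that each tuple of values they allow
occurs in some model. Badia, Fagin, and Noguera \cite{BFN} keep both invariants
and all three lemmas in their extension to first-order logic over a fixed
domain.

\paragraph{This paper.}
We prove the theorem without either invariant. Consider the cube that has one
coordinate for each subformula occurring in $\Gamma$ or $\gamma$. The premises
describe subsets $C_1,\ldots,C_n$ of this cube, the conclusion describes a
subset $C_0$, and the rows of the truth table form a subset $V$. If $\gamma$ is
a logical consequence of $\Gamma$, then
\[
  V \cap C_1 \cap \cdots \cap C_n \subseteq C_0 .
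\]
We check this inclusion before applying any rule. After that, models play no
further role: the rules build the left-hand side, enlarge it to $C_0$, and
delete the coordinates that $C_0$ does not constrain.

The finiteness of $\Gamma$ is part of the original theorem, and no choice of
connectives makes it unnecessary. The premises ``$A$ has value at most $1/m$'',
for $m=1,2,\ldots$, together force the atomic proposition $A$ to have value 0.
No finitely many of them do, and a formal proof can use only finitely many.

\paragraph{Overview.}
Sections~\ref{sec:models} and~\ref{sec:axioms} recall the sentences and the
axiom system. Section~\ref{sec:completeness} contains the whole proof.
Section~\ref{sec:weights} deduces the weighted theorem, and
Section~\ref{sec:related} says what the proof takes from earlier work.

\section{Models and sentences}\label{sec:models}

Fix a set of atomic propositions and a set of connectives; either may be
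infinite. Each connective $\alpha$ has a finite arity $j$ and an arbitrary
truth function $f_\alpha\colon[0,1]^j\to[0,1]$. Formulas are built as usual,
and we count a formula among its own subformulas. A \emph{model} $M$ gives each
atomic proposition a value in $[0,1]$, and extends to all formulas by
\begin{equation}\label{eq:value}
  M(\alpha(\tau_1,\ldots,\tau_j)) = f_\alpha(M(\tau_1),\ldots,M(\tau_j)).
  \tag{$*$}
\end{equation}

By a \emph{list} we mean a nonempty finite sequence
$X=(\sigma_1,\ldots,\sigma_k)$ of distinct formulas. We write $[0,1]^X$ for
$[0,1]^k$, and regard a tuple $(s_1,\ldots,s_k)$ in it as the function
$\sigma_i\mapsto s_i$. If $t$ is a model, or a tuple defined on every member of
$X$, then $t[X]$ denotes $(t(\sigma_1),\ldots,t(\sigma_k))$.

An \emph{MD-sentence} is a pair $(X;S)$, where $X$ is a list and $S$, the
\emph{information set}, is any subset of $[0,1]^X$. (The convention that the
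formulas are distinct is that of \cite{FRG}.) A model $M$ \emph{satisfies}
$(X;S)$ if $M[X]\in S$. The notation $\Gamma\models\gamma$ means that each
model satisfying all members of $\Gamma$ satisfies $\gamma$.

\section{Axioms and inference rules}\label{sec:axioms}

Following \cite{FRG}, call a tuple $s\in[0,1]^X$ \emph{good} if
\[
  s(\alpha(\tau_1,\ldots,\tau_j)) = f_\alpha(s(\tau_1),\ldots,s(\tau_j))
\]
whenever $\alpha(\tau_1,\ldots,\tau_j)$ and $\tau_1,\ldots,\tau_j$ are all in
$X$. Here is the system of \cite{FRG}, with its original numbering. The axiom,
for each formula $\sigma$, is
\begin{equation}\label{ax}
  (\sigma;[0,1]).
\end{equation}
In the rules, $XY$ is the concatenation of two lists with no member in common.
\begin{align}
 &\text{From } (X;S) \text{ infer } (Y;\{s[Y] : s\in S\}),
   \text{ if $Y$ is a reordering of $X$.} \label{perm}\\
 &\text{From } (X;S) \text{ infer } (XY;S\times[0,1]^Y). \label{add}\\
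 &\text{From } (X;S) \text{ and } (X;S') \text{ infer } (X;S\cap S').
   \label{meet}\\
 &\text{From } (XY;S) \text{ infer } (X;\{s[X] : s\in S\}). \label{proj}\\
 &\text{From } (X;S) \text{ infer } (X;S'), \text{ if } S\subseteq S'.
   \label{weaken}\\
 &\text{From } (X;S) \text{ infer } (X;\{s\in S : s \text{ is good}\}).
   \label{good}
\end{align}
A \emph{derivation} from $\Gamma$ is a finite sequence of MD-sentences, each of
which is an axiom, belongs to $\Gamma$, or is inferred from earlier ones by a
rule. The notation $\Gamma\infers\gamma$ means that some derivation from
$\Gamma$ ends with $\gamma$.

\section{Soundness and completeness}\label{sec:completeness}

\begin{theorem}[Fagin, Riegel, and Gray {\cite[Theorem 3.4]{FRG}}]
\label{thm:main}
For every finite set $\Gamma$ of MD-sentences and every MD-sentence $\gamma$,
we have $\Gamma\infers\gamma$ if and only if $\Gamma\models\gamma$.
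\end{theorem}

\begin{proof}
\emph{Soundness.} Every model $M$ satisfies the axiom, so it suffices to see
that each rule preserves satisfaction by $M$. For Rule~\eqref{perm} take
$s=M[X]$, and for Rule~\eqref{proj} take $s=M[XY]$. For Rule~\eqref{add}, the
tuple $M[XY]$ is $M[X]$ followed by $M[Y]\in[0,1]^Y$. Rules~\eqref{meet}
and~\eqref{weaken} hold by the meaning of $\cap$ and $\subseteq$. For
Rule~\eqref{good}, the tuple $M[X]$ is good by \eqref{eq:value}.

\medskip\noindent
\emph{Completeness.} Suppose that $\Gamma\models\gamma$, where
$\Gamma=\{(X_1;S_1),\ldots,(X_n;S_n)\}$ with $n\ge0$, and $\gamma=(X_0;S_0)$.
Let $G$ be a list, beginning with $X_0$, of all subformulas of the formulas in
$X_0,\ldots,X_n$. Let $V$ be the set of good tuples in $[0,1]^G$, and for
$0\le i\le n$ let $C_i=\{t\in[0,1]^G : t[X_i]\in S_i\}$. We claim that
\begin{equation}\label{eq:inclusion}
  V\cap C_1\cap\cdots\cap C_n\subseteq C_0 .
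\end{equation}
Take $t$ in the left-hand side, and let $M$ be a model that agrees with $t$ on
the atomic propositions in $G$. Then $M$ agrees with $t$ on all of $G$, by
induction on formulas: if $\sigma=\alpha(\tau_1,\ldots,\tau_j)$ is in $G$, then
so are $\tau_1,\ldots,\tau_j$, and since $t$ is good,
\[
  M(\sigma)=f_\alpha(M(\tau_1),\ldots,M(\tau_j))
           =f_\alpha(t(\tau_1),\ldots,t(\tau_j))=t(\sigma).
\]
Hence $M[X_i]=t[X_i]\in S_i$ for $1\le i\le n$. So $M$ satisfies $\Gamma$, and
therefore $\gamma$. That is, $t[X_0]=M[X_0]\in S_0$, which proves
\eqref{eq:inclusion}.

We now derive, in turn:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
$(G;V)$
  & by Axiom~\eqref{ax} for the first member of $G$, then
    Rules~\eqref{add} and~\eqref{good};\\
$(G;C_i)$ for $1\le i\le n$
  & from the premise $(X_i;S_i)$, by Rules~\eqref{add} and~\eqref{perm};\\
$(G;V\cap C_1\cap\cdots\cap C_n)$
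  & by Rule~\eqref{meet}, used $n$ times;\\
$(G;C_0)$
  & by Rule~\eqref{weaken} and the inclusion \eqref{eq:inclusion};\\
$(X_0;S_0)$
  & by Rule~\eqref{proj}, since $C_0$ is the product of $S_0$ with a cube.
\end{tabular}
\end{center}
Here Rule~\eqref{add} or~\eqref{proj} is skipped when there is no formula to
add or delete. Thus $\Gamma\infers\gamma$.
\end{proof}

For an example, let us derive $(A;\{1\})$ from $(A\amp B;\{1\})$ in
{\L}ukasiewicz logic. Here $G=(A,B,A\amp B)$, and $V$ consists of the triples
$(a,b,\max\{0,a+b-1\})$. Requiring the third coordinate to be 1 leaves
$V\cap C_1=\{(1,1,1)\}$. We enlarge this set to $C_0=\{1\}\times[0,1]^2$ and
delete the last two coordinates.

The derivation in the proof uses only special cases of two of the rules, which
gives a little more.

\begin{corollary}\label{cor:restricted}
Theorem~\ref{thm:main} remains true if Rule~\eqref{good} is allowed only when
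$S=[0,1]^X$, and Rule~\eqref{proj} is allowed only as the converse of
Rule~\eqref{add}, that is, to infer $(X;S)$ from $(XY;S\times[0,1]^Y)$.
\end{corollary}

\begin{proof}
Restricting rules preserves soundness, and the derivation above obeys both
restrictions.
\end{proof}

\section{Dealing with weights}\label{sec:weights}

The weighted formulas of \cite{FRG} are built from atomic propositions by
forming $(\sigma_1\mathbin{\alpha}\sigma_2,w_1,w_2)$ and $(\rho\sigma,w)$, where
$\alpha$ is binary, $\rho$ is unary, and the weights are real numbers. If
$\sigma_1,\sigma_2,\sigma$ have values $s_1,s_2,s$, these formulas have values
$f_\alpha(s_1,s_2,w_1,w_2)$ and $f_\rho(s,w)$, for given functions into
$[0,1]$. The weighted system uses these functions to define the good tuples in
Rule~\eqref{good}.

\begin{corollary}[{\cite[Theorem 7.1]{FRG}}]
For a finite set $\Gamma\cup\{\gamma\}$ of MD-sentences over weighted formulas,
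$\gamma$ is derivable from $\Gamma$ in the weighted system if and only if
$\Gamma\models\gamma$.
\end{corollary}

\begin{proof}
Regard each triple $(\alpha,w_1,w_2)$ as a binary connective with truth
function $f_\alpha(\cdot,\cdot,w_1,w_2)$, and each pair $(\rho,w)$ as a unary
connective with truth function $f_\rho(\cdot,w)$. The weighted system is the
system of Section~\ref{sec:axioms} for these connectives, so
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Related work}\label{sec:related}

The closest work is the original proof in \cite{FRG}, together with its
adaptation in \cite[Theorem 8]{BFN}. These are the only earlier proofs we know
of, and our comparison is with their arXiv texts. From \cite{FRG} we take the
ideas of closing under subformulas, of bringing the premises to a common list
and intersecting them, and of reading a model off a good tuple. The last of
these is the induction behind their Lemma~3.1, which we have written out in
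full.

The difference lies in where the hypothesis $\Gamma\models\gamma$ is used. The
earlier proofs apply Rule~\eqref{good} to each padded premise, reorder,
intersect, reorder again, and project. Only then do they compare the resulting
set with $S_0$. To do so, they transfer the hypothesis from $\Gamma$ to a
derived sentence, using a lemma that four of the rules give logical
equivalences (\cite[Lemma 3.2]{FRG}, \cite[Lemma 6]{BFN}). They also find a
model for each tuple of that sentence, using a lemma that minimization survives
reordering and intersection (\cite[Lemma 3.3]{FRG}, \cite[Lemma 7]{BFN}).

We use the hypothesis on the premises as they are given, and we build the model
from the one tuple under consideration. Nothing then has to be carried from one
line of the derivation to the next. The derivation changes too.
Rule~\eqref{good} is applied once, to a sentence that uses no premise, so an
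empty $\Gamma$ needs no separate treatment. Rule~\eqref{weaken} comes before
Rule~\eqref{proj}, so the only set ever projected is a product.

The general devices involved are standard. Giving every subformula its own
coordinate, tied to the others by local equations, is the idea of Tseitin's
encoding \cite{Tseitin}. Treating a join of relations as an intersection of
cylinders is familiar from database theory \cite{IL}. Atserias, Kolaitis, and
Vardi \cite{AKV} studied join, projection, and weakening as a refutation system
for constraint satisfaction, and Chen \cite{Chen} gave a related system for
quantified constraints. Our proof uses no result from any of these papers.

\section{Conclusions}

For finitely many premises, completeness for MD-sentences comes down to one
inclusion and a five-step derivation. The only fact about the underlying logic
that this requires is that a good tuple on a list closed under subformulas
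agrees with a model. This explains why the truth functions may be arbitrary and
why weights require no new argument. It also shows where the cost of reasoning
lies: the derivation always has the same shape, and deciding whether
$\Gamma\models\gamma$ amounts to checking its one use of Rule~\eqref{weaken}.

\end{document}
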